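\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\conv}{conv}

\title{The Optimal Leading Constants of\\ Nonsmooth Projection-Free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
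\maketitle

\begin{abstract}
This paper determines the asymptotic dimension-free minimax error for minimizing an $L$-Lipschitz convex function over a convex set of diameter at most $D$. The set is accessed through a Linear Minimization Oracle (LMO), and subgradients may be requested anywhere. With $T$ iterations of one call to each oracle, the algorithm of Asgari and Neely guarantees error $2LD/\sqrt T$. We show that the best possible guarantee for methods that alternate between the oracles is $(\ee^{1/4}+o(1))LD/\sqrt T$, where $\ee^{1/4}\approx1.284$. A new single-loop algorithm, tuned to $T$, attains this value even with stochastic subgradients, and no randomized alternating method does better. We then let a method choose the order of its calls. If a subgradient costs $1$ and an LMO call costs $\kappa^2$, the least cost of reaching error $\epsilon$ is asymptotic to
\[
\left(\frac{(1+\kappa)^2}{2}\right)^{\kappa^2/(1+\kappa^2)}\exp\left(\frac{\pi\kappa}{2(1+\kappa^2)}\right)\frac{L^2D^2}{\epsilon^2}.
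\]
This lower bound covers all deterministic methods, and all randomized methods whose order of calls is fixed in advance. With functional constraints, $\ee^{1/4}$ remains the optimal constant of alternating methods for the objective gap plus any prescribed multiple of the constraint violation.
\end{abstract}

\section{Introduction}

Let $\V$ be a Euclidean space of finite but arbitrary dimension. We study
\begin{align*}
\tag{P1}\label{P1}
\mbox{Minimize:}\quad & f(x)\\
\mbox{Subject to:}\quad & x\in\X
\end{align*}
where $f:\V\to\Real$ is convex and $L$-Lipschitz, and $\X$ is a compact convex set of diameter at most $D$. A \emph{projection-free} method learns about $f$ from subgradients. It learns about $\X$ from a Linear Minimization Oracle (LMO), which minimizes a given linear function over $\X$.

Asgari and Neely \cite{AN24} solve this problem with one call to each oracle per iteration, and they also allow functional constraints $h_i(x)\le0$. For \eqref{P1} with an exact LMO, their error after $T$ iterations is at most $2LD/\sqrt T$. The order $T^{-1/2}$ is optimal, so only the constant can be improved. Projected subgradient descent guarantees $LD/\sqrt T$, and therefore needs a quarter as many iterations for the same guarantee. How much of this factor is the unavoidable price of giving up projections? We show that the price is $\sqrt\ee\approx1.649$ for methods that alternate between the oracles. We also find the whole trade-off between the two kinds of calls.

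\subsection{Prior Work}

Linear minimization as a substitute for projection goes back to Frank and Wolfe \cite{FW56}; see \cite{Jaggi13} for a modern account. For nonsmooth objectives, Thekumparampil et al.\ \cite{TJNO20} first reached error $\epsilon$ with $\mathcal O(\epsilon^{-2})$ calls to each oracle. The best constant known to us is the $2$ of \cite{AN24}. The revised version of \cite{AN22} derives the same constant from optimistic primal--dual updates.

The known lower bounds for this setting treat one oracle at a time. For subgradients the order is due to Nemirovski and Yudin \cite{NY83}. Drori and Teboulle \cite{DT16} found the exact unconstrained minimax error, whose leading constant is $1$ when $D$ bounds the initial distance to a solution; see also \cite{DT20,ZG26}. For the LMO, the simplex example of Lan \cite{Lan13} leads to the constant $1/\sqrt2$. For smooth objectives, better Frank--Wolfe constants were recently obtained by performance estimation \cite{PEP26}.

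The closest constructions to ours are the $\Omega(T^{3/4})$ regret bounds for projection-free online learning of Weibel et al.\ \cite{WGKT26} and Sinha \cite{Sinha26}. Those use changing linear losses and are tight up to constant factors. Our feasible set has the same form as the one in \cite{WGKT26}: the vertices follow a common walk with orthogonal steps, and a vertex placed at squared length $a$ has a private coordinate of squared length $\min\{a,1-a\}$. The new elements here are a second walk for the subgradients of one fixed objective, the coupling of the two walks, and a potential that makes the coupling sharp. We also use the standard devices of resisting oracles \cite{NY83} and random rotations \cite{WS16}.

\subsection{Our Contribution}

For $\kappa>0$ define
\begin{equation}\label{eq:C}
C(\kappa)\coloneqq\left(\frac{(1+\kappa)^2}{2}\right)^{\kappa^2/(1+\kappa^2)}\exp\left(\frac{\pi\kappa}{2(1+\kappa^2)}\right).
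\end{equation}
We give one algorithm and one family of hard problems, and prove that they match in three settings.
\begin{enumerate}
\item With $T$ alternating calls to each oracle, the minimax error is $(\ee^{1/4}+o(1))LD/\sqrt T$, with or without randomization. Our explicit bound is below $2LD/\sqrt T$ for every $T\ge2$.
\item Suppose a subgradient costs $1$, an LMO call costs $\kappa^2$, and the budget is $K$. The minimax error is $(1+o(1))LD\sqrt{C(\kappa)/K}$ among methods that are deterministic or have a fixed order of calls. For the same methods, with $N$ subgradients and $T$ LMO calls in a fixed proportion, it is
\[
(1+o(1))\,LD\,\sup_{\kappa>0}\sqrt{\frac{C(\kappa)}{N+\kappa^2T}}.
\]
\item With the functional constraints of \cite{AN24}, the optimal constant of alternating methods is again $\ee^{1/4}$ when error means objective gap plus a prescribed multiple of the violation.
\end{enumerate}
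The limits $C(\kappa)\to1$ as $\kappa\to0$ and $C(\kappa)/\kappa^2\to1/2$ as $\kappa\to\infty$ recover the two one-oracle constants. At equal prices, $C(1)=\sqrt2\,\ee^{\pi/4}\approx3.10$ is the total number of calls in units of $(LD/\epsilon)^2$. Alternation needs $2\sqrt\ee\approx3.30$, so it is strictly suboptimal. The guarantee of \cite{AN24} needs $8$.

The lower bounds use dimensions that grow with the budget. The algorithm knows its budget and may request subgradients anywhere. In the notation of \cite{AN24}, the auxiliary set is $\mathcal Y=\V$.

\subsection{Notation}

The inner product and norm of $\V$ are $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$. On $\Real^m$ we write $\norm{\cdot}_2$ for the Euclidean norm and $[\cdot]_+$ for the entrywise positive part. We read $y/\norm y$ as $0$ when $y=0$. Throughout,
\[
\sigma(a)\coloneqq\sqrt{\min\{a,1-a\}},\qquad a\in[0,1].
\]

\section{Formulation and Problem Separation}

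Fix a solution $x^*$ of \eqref{P1} and write $f^*=f(x^*)$.

\begin{assumption}\label{as:set}
A point $x_0\in\X$ and a bound $D>0$ on the diameter of $\X$ are known.
\end{assumption}

\begin{assumption}\label{as:oracles}
Two oracles are available. The expectations below are conditional on the query and on the past.
\begin{enumerate}[label=\textbf{2.\roman*}]
\item LMO: for $\lambda\in\V$ it returns $x\in\X$ with $\E\{\inner\lambda x\}\le\min_{x'\in\X}\inner{\lambda}{x'}+\delta$. The exact oracle has $\delta=0$.
\item Subgradient oracle: for any $y\in\V$ it returns $s$ with $\E\{s\}\in\partial f(y)$ and $\E\{\norm s^2\}\le L^2$, where $L>0$ is known.
\end{enumerate}
\end{assumption}

The lower bounds give the method better information than this.

\begin{definition}\label{def:method}
A \emph{method} knows $\V,x_0,L,D$, obtains all other information from the oracles, and outputs a point $\bar x$ that lies in $\X$ with probability one. Its \emph{worst-case error} is the supremum of $\E\{f(\bar x)\}-f^*$ over all dimensions, all problems \eqref{P1}, and all exact deterministic oracles, where the subgradient oracle also reports $f(y)$. A method is \emph{alternating} if it never calls the same oracle twice in a row. It has a \emph{fixed order} if the sequence of oracle types is nonrandom and chosen before the run.
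\end{definition}

No span condition is imposed on the queries or on the output.

\subsection{Problem Separation}

Number the calls $k=1,\dots,n$. For $k\in\cS$ the subgradient oracle is asked at $y_k$ and returns $s_k$. For $k\in\cL$ the LMO is asked at $\lambda_k$ and returns $x_k$. Give the calls nonrandom weights $p_k>0$ with
\begin{equation}\label{eq:W}
\sum_{k\in\cS}p_k=\sum_{k\in\cL}p_k\eqqcolon W,
\end{equation}
and put $\bar x=W^{-1}\sum_{k\in\cL}p_kx_k\in\X$. For $x,g\in\V$ define
\[
\Psi_k(x,g)\coloneqq\sum_{j\in\cS,\,j\le k}p_j\inner{s_j-g}{y_j-x}+\sum_{j\in\cL,\,j\le k}p_j\inner{g-\lambda_j}{x_j-x}.
\]
The coefficient of $\inner xg$ in $\Psi_k$ is
\[
c_k\coloneqq\sum_{j\in\cS,\,j\le k}p_j-\sum_{j\in\cL,\,j\le k}p_j .
\]
The next lemma is a weighted form of the separation of the variables $x$ and $y$ in \cite{AN24,AN22}. The vector $g$ acts as a multiplier for the constraint $x=y$.

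\begin{lemma}[Separation]\label{lem:sep}
Under Assumption~\ref{as:oracles},
\[
W\left(\E\{f(\bar x)\}-f^*-\delta\right)\le\E\Big\{\max_{\norm g\le L}\Psi_n(x^*,g)\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\bar y=W^{-1}\sum_{k\in\cS}p_ky_k$. Since $c_n=0$, the maximum equals
\[
\sum_{k\in\cS}p_k\inner{s_k}{y_k-x^*}+WL\norm{\bar x-\bar y}+\sum_{k\in\cL}p_k\inner{\lambda_k}{x^*-x_k}.
\]
By convexity the first sum has expectation at least $W(\E\{f(\bar y)\}-f^*)$. The last sum has expectation at least $-W\delta$. Finally, $f(\bar x)\le f(\bar y)+L\norm{\bar x-\bar y}$.
\end{proof}

\subsection{Algorithm Intuition}

To bound $\Psi_n$, we add two concave quadratics that are nonnegative on $\X\times\{\norm g\le L\}$:
\begin{equation}\label{eq:Phi}
\Phi_k(x,g)\coloneqq\Psi_k(x,g)+R_k(x)+\frac{B_k}{2}\left(L^2-\norm g^2\right).
\end{equation}
As in dual averaging \cite{Nes09}, the queries are computed from the unconstrained maximizer of this model. The gain comes from letting the two regularizers \emph{decrease}.

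A subgradient $s_k$ obeys the same norm bound as $g$, in mean square. We can therefore exchange a small multiple of $L^2-\norm g^2$ for the same multiple of $L^2-\norm{s_k}^2$. This produces a negative multiple of $\norm{s_k-g}^2$, which pays for the call. Likewise, an LMO reply lies in $\X$, just as $x^*$ does, so part of $R_{k-1}(x)$ can be exchanged for part of $R_{k-1}(x_k)$. We call this a \emph{shrinking step}.

The inequality $R_k\ge0$ describes a ball that contains $\X$. Initially the only such ball we know has center $x_0$ and radius $D$. The early LMO calls are therefore \emph{growing steps}, which add multiples of $D^2-\norm{x-x_k}^2$ to the regularizer and so locate a better ball.

\section{The New Algorithm}

\begin{definition}\label{def:schedule}
A \emph{schedule} consists of a partition $\{1,\dots,n\}=\cS\cup\cL$, weights that satisfy \eqref{eq:W}, an initial segment $\cG$ of $\cL$, and numbers $P_0,\dots,P_n$. Steps in $\cG$ are growing, and steps in $\cL\setminus\cG$ are shrinking. The schedule is \emph{admissible} if $P_k>c_k^2$ for all $k\ge0$, if $P_k>P_{k-1}$ for $k\in\cG$ and $P_k<P_{k-1}$ for the other steps, and if
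\begin{equation}\label{eq:adm}
\frac{p_k^2}{|P_k-P_{k-1}|}+\frac{c_j^2}{P_j}\le1\qquad\text{for }k=1,\dots,n,
\end{equation}
where $j=k-1$ for $k\in\cG$ and $j=k$ otherwise. We write
\[
\Gamma\coloneqq\Big(P_0\prod_{k\in\cG}\frac{P_k}{P_{k-1}}\Big)^{1/2}.
\]
\end{definition}

\begin{algorithm}[ht]
\caption{Projection-Free Optimization with Growing and Shrinking Regularizers}\label{alg}
\begin{algorithmic}[1]
\Require An admissible schedule, the constants $L,D$, and $x_0\in\X$.
\State $r\gets x_0$,\quad $U\gets0$,\quad $Q\gets0$,\quad $A\gets LP_0/(D\Gamma)$,\quad $B\gets D\Gamma/L$
\For{$k=1,\dots,n$}
\State Solve $A(z-r)=U+c_{k-1}w$ and $Bw=Q+c_{k-1}z$ for $z,w\in\V$\label{ln:solve}
\State $\theta\gets|P_k/P_{k-1}-1|$
\If{$k\in\cS$}
\State $y_k\gets z+\theta Bw/p_k$; obtain a subgradient $s_k$ at $y_k$
\State $U\gets U-p_ks_k$,\quad $Q\gets Q-p_ky_k$,\quad $B\gets(1-\theta)B$
\Else
\If{$k\in\cG$}
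\State $\lambda_k\gets w$,\quad $x_k\gets\textsc{LMO}(\lambda_k)$
\State $r\gets(r+\theta x_k)/(1+\theta)$,\quad $A\gets(1+\theta)A$
\Else
\State $\lambda_k\gets w-\theta A(z-r)/p_k$,\quad $x_k\gets\textsc{LMO}(\lambda_k)$
\State $A\gets(1-\theta)A$
\EndIf
\State $U\gets U+p_k\lambda_k$,\quad $Q\gets Q+p_kx_k$
\EndIf
\EndFor
\State \Return $\bar x=W^{-1}\sum_{k\in\cL}p_kx_k$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} stores a constant number of vectors. Line~\ref{ln:solve} only inverts a $2\times2$ scalar matrix. We use two schedules.

\begin{itemize}
\item \textbf{Parameter Selection 1} (alternating calls). Fix $T\ge2$ and $J=\lfloor T/2\rfloor$. Take $n=2T$ and $p_k=1$. Odd steps call the LMO, and the first $T-J$ of these are growing. Define $\rho_0=1$ and $\rho_{j+1}=(\rho_j+1)^2/\rho_j$, and set
\[
P_{2t}=\rho_{\min\{J,\,T-t\}}\quad(0\le t\le T),\qquad P_{2t-1}=P_{2t}+1\quad(1\le t\le T).
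\]

\item \textbf{Parameter Selection 2} (priced calls). Fix $\kappa>0$, $K>0$, and $0<\eta\le1/(\kappa+\kappa^2)$. For $\tau\in(0,1)$ define
\begin{equation}\label{eq:ab}
H(\tau)=\left(\sqrt{1-\tau}+\kappa\sigma(\tau)\right)^2,\qquad
\alpha(\tau)=\sqrt{\frac{H(\tau)}{1-\tau}},\qquad
\beta(\tau)=\frac{\kappa\sqrt{H(\tau)}}{\sigma(\tau)},
\end{equation}
and $\beta_\eta=\min\{\beta,1/\eta\}$. Cut $[0,1]$ into $\lceil K\int_0^11/\alpha\rceil$ intervals on which $1/\alpha$ has equal integrals. These are the subgradient steps. Cut $[0,1]$ again, using $\beta_\eta$ in place of $\alpha$, to get the LMO steps. The weight $p_k$ is the length of the interval. Order all steps by their right endpoints $\tau_k$, breaking ties arbitrarily. An LMO step is growing if $\tau_k\le1/2$. Set $P_n=(1+\eta)\eta/K$ and
\[
P_{k-1}=\begin{cases}P_k-(1+\eta)p_k^2&\text{if }k\in\cG,\\ P_k+(1+\eta)p_k^2&\text{otherwise.}\end{cases}
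\]
\end{itemize}

\begin{theorem}[Objective gap]\label{thm:upper}
Under Assumptions~\ref{as:set} and~\ref{as:oracles}, Algorithm~\ref{alg} with any admissible schedule satisfies
\[
\E\{f(\bar x)\}-f^*\le\frac{LD\,\Gamma}{W}+\delta.
\]
Parameter Selection 1 is admissible, and for it
\begin{equation}\label{eq:gammaT}
\frac{\Gamma}{W}\le\gamma_T\coloneqq\frac{\ee^{1/4}}{\sqrt T}\sqrt{1+\frac{4+\ln T}{2T}}.
\end{equation}
\end{theorem}

\begin{theorem}[Priced calls]\label{thm:priced}
Fix $\kappa>0$ and $\zeta>1$. There is an $\eta>0$ such that, for all sufficiently large $K$, Parameter Selection 2 is admissible and
\[
|\cS|\le\zeta K\int_0^1\frac{d\tau}{\alpha},\qquad
|\cL|\le\zeta K\int_0^1\frac{d\tau}{\beta},\qquad
|\cS|+\kappa^2|\cL|\le\zeta K,\qquad
\frac{\Gamma^2}{W^2}\le\frac{\zeta\,C(\kappa)}{K}.
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
The following hold, with $o(1)$ terms that do not depend on the method.
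\begin{enumerate}[label=(\roman*)]
\item Every alternating method, randomized or not, with at most $T$ calls to each oracle has worst-case error at least $(\ee^{1/4}-o(1))LD/\sqrt T$ as $T\to\infty$.
\item Fix $\kappa>0$. Charge $1$ for a subgradient call and $\kappa^2$ for an LMO call. Every method that spends at most $K$, and that is deterministic or has a fixed order, has worst-case error at least $(1-o(1))LD\sqrt{C(\kappa)/K}$ as $K\to\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Two budgets]\label{cor:two}
Let $N,T\to\infty$ with $T/N$ converging to a positive finite limit. Consider methods that are deterministic or have a fixed order, and that make at most $N$ subgradient calls and $T$ LMO calls. The infimum of their worst-case errors is
\[
(1+o(1))\,LD\,\sup_{\kappa>0}\sqrt{\frac{C(\kappa)}{N+\kappa^2T}}.
\]
\end{corollary}

For the last result, add convex constraints $h_i(x)\le0$, $i=1,\dots,m$, to \eqref{P1}, where $m\ge1$ and $h_i:\V\to\Real$. Assume the new problem is feasible, with optimal value $f_h^*$. As in \cite{AN24}, a subgradient call at $y$ now also returns $h(y)=(h_1(y),\dots,h_m(y))$ and unbiased subgradients $g_i$ of the $h_i$ with $\sum_i\norm{g_i}^2\le G^2$.

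\begin{corollary}[Functional constraints]\label{cor:fc}
Fix $M\ge0$ and let the LMO be exact. Algorithm~\ref{alg} with Parameter Selection 1, applied to $f+M\norm{[h]_+}_2$ with constant $L+MG$, satisfies
\[
\E\left\{f(\bar x)-f_h^*+M\norm{[h(\bar x)]_+}_2\right\}\le(L+MG)D\,\gamma_T .
\]
For every alternating method with at most $T$ calls to each oracle, the worst-case value of the left-hand side is at least $(\ee^{1/4}-o(1))(L+MG)D/\sqrt T$.
\end{corollary}

We prove Theorem~\ref{thm:upper} below and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. Appendix~\ref{apx} proves the other three statements.

\begin{remark}
In Parameter Selection 1 we have $\lambda_1=0$, so $x_0$ can serve as the first reply. The algorithm then uses $T$ subgradients and $T-1$ LMO calls, the same numbers as in \cite{AN24}. Moreover, $\gamma_T<2/\sqrt T$ for all $T\ge2$.
\end{remark}

\begin{remark}
Suppose the constrained problem has a Lagrange multiplier $\mu$, so that $f(x)-f_h^*\ge-\norm\mu_2\norm{[h(x)]_+}_2$ on $\X$. For $M>\norm\mu_2$, Corollary~\ref{cor:fc} bounds the expected violation by $(L+MG)D\gamma_T/(M-\norm\mu_2)$. This use of the corollary needs an upper bound on $\norm\mu_2$, which the algorithm of \cite{AN24} does not need.
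\end{remark}

\subsection{Regularizer Update Analysis}

Let $A_k,B_k,r_k,U_k,Q_k$ be the values after step $k$. Define $R_0(x)=\frac{A_0}{2}(D^2-\norm{x-x_0}^2)$ and, with the $\theta$ of step $k$,
\[
R_k(x)=\begin{cases}
R_{k-1}(x)&\text{if }k\in\cS,\\
R_{k-1}(x)+\frac{\theta A_{k-1}}{2}\left(D^2-\norm{x-x_k}^2\right)&\text{if }k\in\cG,\\
(1-\theta)R_{k-1}(x)&\text{if }k\in\cL\setminus\cG.
\end{cases}
\]
Induction gives $A_k,B_k>0$ and
\begin{equation}\label{eq:inv}
A_kB_k=P_k,\qquad R_k\ge0\text{ on }\X,\qquad R_k(x)=\text{const}-\tfrac{A_k}{2}\norm{x-r_k}^2.
\end{equation}
The model \eqref{eq:Phi} is therefore
\[
\Phi_k(x,g)=\text{const}+\inner{U_k}{x}+\inner{Q_k}{g}+c_k\inner xg-\tfrac{A_k}{2}\norm{x-r_k}^2-\tfrac{B_k}{2}\norm g^2.
\]
It is strongly concave because $P_k>c_k^2$. Let $\Phi_k^*$ be its maximum over $\V\times\V$.

\begin{lemma}[One step]\label{lem:step}
On every sample path,
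\[
\Phi_k^*-\Phi_{k-1}^*\le\begin{cases}
\frac12(B_{k-1}-B_k)\left(\norm{s_k}^2-L^2\right)&\text{if }k\in\cS,\\
\frac12(A_k-A_{k-1})D^2&\text{if }k\in\cG,\\
0&\text{if }k\in\cL\setminus\cG.
\end{cases}
\]
\end{lemma}

\begin{proof}
Write $A,B,r,c$ for the values with index $k-1$, and $p=p_k$. Line~\ref{ln:solve} computes the maximizer $(z,w)$ of $\Phi_{k-1}$. With $\xi=x-z$ and $\chi=g-w$,
\[
\Phi_{k-1}(x,g)=\Phi_{k-1}^*-\tfrac12\mathcal Q,\qquad \mathcal Q\coloneqq A\norm\xi^2-2c\inner\xi\chi+B\norm\chi^2.
\]
Let $\Delta=\Phi_k(x,g)-\Phi_{k-1}(x,g)$. In each case we complete a square to bound $\Delta$ by the claimed quantity plus a term that is at most $\mathcal Q/2$. Recall that $A'\norm\xi^2-2c'\inner\xi\chi+B'\norm\chi^2\ge0$ whenever $A'B'\ge c'^2$ and one of $A',B'$ is positive.

\emph{Subgradient step.} Let $b=\theta B=(P_{k-1}-P_k)/A$. Then
\begin{align*}
\Delta&=p\inner{s_k-g}{y_k-x}-\tfrac b2\left(L^2-\norm g^2\right)\\
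&=\inner{p(y_k-x)-bg}{s_k-g}-\tfrac b2\norm{s_k-g}^2+\tfrac b2\left(\norm{s_k}^2-L^2\right)\\
&\le\tfrac1{2b}\norm{p\xi+b\chi}^2+\tfrac b2\left(\norm{s_k}^2-L^2\right),
\end{align*}
where the last line uses $y_k=z+bw/p$. Since $c_k=c+p$,
\[
\mathcal Q-\tfrac1b\norm{p\xi+b\chi}^2=\left(A-p^2/b\right)\norm\xi^2-2c_k\inner\xi\chi+B_k\norm\chi^2.
\]
This is nonnegative because $(A-p^2/b)B_k=P_k\big(1-p^2/(P_{k-1}-P_k)\big)\ge c_k^2$ by \eqref{eq:adm}.

\emph{Growing step.} Let $a=\theta A=(P_k-P_{k-1})/B$. Since $\lambda_k=w$,
\[
\Delta=p\inner{\chi}{x_k-x}-\tfrac a2\norm{x_k-x}^2+\tfrac a2D^2\le\tfrac{p^2}{2a}\norm\chi^2+\tfrac a2D^2.
\]
We have $\mathcal Q\ge(p^2/a)\norm\chi^2$ because $A(B-p^2/a)=P_{k-1}\big(1-p^2/(P_k-P_{k-1})\big)\ge c^2$ by \eqref{eq:adm}.

\emph{Shrinking step.} Let $a=\theta A=(P_{k-1}-P_k)/B$. Then
\begin{align*}
\Delta&\overset{\text{(a)}}{\le}p\inner{g-\lambda_k}{x_k-x}+\theta\big(R_{k-1}(x_k)-R_{k-1}(x)\big)\\
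&\overset{\text{(b)}}{=}\inner{p(g-\lambda_k)-a(x-r)}{x_k-x}-\tfrac a2\norm{x_k-x}^2
\overset{\text{(c)}}{\le}\tfrac1{2a}\norm{p\chi-a\xi}^2,
\end{align*}
where (a) uses $R_{k-1}(x_k)\ge0$, (b) uses \eqref{eq:inv}, and (c) uses $\lambda_k=w-a(z-r)/p$. Since $c_k=c-p$,
\[
\mathcal Q-\tfrac1a\norm{p\chi-a\xi}^2=A_k\norm\xi^2-2c_k\inner\xi\chi+\left(B-p^2/a\right)\norm\chi^2.
\]
This is nonnegative because $A_k(B-p^2/a)=P_k\big(1-p^2/(P_{k-1}-P_k)\big)\ge c_k^2$ by \eqref{eq:adm}.
\end{proof}

\subsection{Algorithm Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\Phi_0^*=(A_0D^2+B_0L^2)/2$. All growing steps precede all shrinking steps, so
\[
A_0+\sum_{k\in\cG}(A_k-A_{k-1})=A_0\prod_{k\in\cG}\frac{P_k}{P_{k-1}}=\frac{L\Gamma}{D}.
\]
Sum Lemma~\ref{lem:step} and take expectations. The $B_k$ are nonrandom and nonincreasing, and $\E\{\norm{s_k}^2\}\le L^2$. Hence $\E\{\Phi_n^*\}\le LD\Gamma$. For $\norm g\le L$, \eqref{eq:inv} gives $\Psi_n(x^*,g)\le\Phi_n(x^*,g)\le\Phi_n^*$. Lemma~\ref{lem:sep} now proves the first claim.

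In Parameter Selection 1, $c_k=-1$ for odd $k$ and $c_k=0$ for even $k$. Thus $P_k>c_k^2$. A growing step raises $P$ by $1$, and a subgradient step lowers it by $1$. In both cases \eqref{eq:adm} reads $1+0\le1$. A shrinking step lowers $P$ from some $\rho_{j+1}$ to $\rho_j+1$. The decrease is $(\rho_j+1)/\rho_j$, so \eqref{eq:adm} reads
\[
\frac{\rho_j}{\rho_j+1}+\frac1{\rho_j+1}\le1.
\]
The schedule is therefore admissible, with $W=T$ and $\Gamma^2=\rho_J(1+1/\rho_J)^{T-J}$.

From $\rho_1=4$ and $\rho_{j+1}=\rho_j+2+1/\rho_j$ we get $\rho_j\ge2j+2$ for $j\ge1$, and then
\[
\rho_J\le2J+2+\sum_{j=1}^{J-1}\frac1{2j+2}\le T+2+\tfrac12\ln T.
\]
Also $T-J\le J+1\le\rho_J/2$, so $(1+1/\rho_J)^{T-J}\le\sqrt\ee$. This proves \eqref{eq:gammaT}.
\end{proof}

\section{The Matching Lower Bound}\label{sec:lower}

The hard problem hides a good feasible point and a subgradient that shows all known feasible points to be bad. Subgradient calls use up the squared length of the first vector, and LMO calls use up that of the second. We first control these two lengths and then build the vectors.

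\subsection{A Scalar Potential}

\begin{lemma}[Profiles]\label{lem:profile}
There are two triples $(v,u,\omega)$ of continuous functions on $[0,1]$ with the following properties. In each triple, $v$ is continuously differentiable with $v'<0$ and $v(1)=0$; $u$ is nondecreasing with $u(0)=0$ and $u\le1$; and
\begin{equation}\label{eq:profile}
\sigma^2\omega=vu^2.
\end{equation}
In addition:
\begin{align*}
\text{Profile 1:}&\quad v(0)=\sqrt\ee,&& -v'(1-u)^2=1-u,&&\omega=u.\\
\text{Profile 2:}&\quad v(0)=C(\kappa),&& -v'(1-u)^2=1,&&\omega=\kappa^2.
\end{align*}
\end{lemma}

\begin{proof}
Call the argument $a$. On $[0,1/2]$ we use $u$ as a parameter.

For Profile 1 and $u\in[0,1/2]$, set $v=\ee^{1/2-u}$ and $a=uv$. Then $da/du=(1-u)v>0$, so $a$ increases from $0$ to $1/2$, and $dv/da=-1/(1-u)$. For $a\ge1/2$ set $u=1/2$ and $v=2(1-a)$. The values and the derivatives of $v$ agree at $a=1/2$. On both halves $\sigma^2=uv$, which gives \eqref{eq:profile}.

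For Profile 2, let $\bar u=\kappa/(1+\kappa)$ and $Z(t)=t^2+\kappa^2(1-t)^2$. For $u\in[0,\bar u]$ set
\[
v=\frac{(1+\kappa)^2}{2}\exp\left(\int_u^{\bar u}\frac{2t\,dt}{Z(t)}\right),\qquad a=\frac{u^2v}{\kappa^2}.
\]
Then $dv/du=-2uv/Z(u)$ and $da/du=2uv(1-u)^2/Z(u)$. So $a$ increases strictly from $0$ to $1/2$, and $dv/da=-1/(1-u)^2$. This formula extends to $a=0$ by the mean value theorem. For $a\ge1/2$ set $u=\bar u$ and $v=(1+\kappa)^2(1-a)$. Again the values and the derivatives of $v$ agree at $1/2$, and \eqref{eq:profile} holds on both halves. An antiderivative of $2t/Z(t)$ is
\[
\frac1{1+\kappa^2}\left(\ln Z(t)+2\kappa\arctan\frac{t}{\kappa(1-t)}\right).
\]
The integral over $[0,\bar u]$ is thus $\big(\ln\frac{2}{(1+\kappa)^2}+\frac{\pi\kappa}{2}\big)/(1+\kappa^2)$, which gives $v(0)=C(\kappa)$.
\end{proof}

Fix a profile, a number $\epsilon\in(0,1/2]$, and an order of calls $\{1,\dots,n\}=\cS\cup\cL$. Starting from $(a_0,b_0)=(0,1)$, and writing $u_k=u(a_k)$, define
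\begin{equation}\label{eq:rec}
(a_k,b_k)=\begin{cases}
\left(a_{k-1}+\dfrac{\epsilon^2(1-u_{k-1})^2}{b_{k-1}},\ b_{k-1}\right)&\text{if }k\in\cS,\\[3mm]
\left(a_{k-1},\ b_{k-1}-\dfrac{\epsilon^2\omega(a_{k-1})}{v(a_{k-1})}\right)&\text{if }k\in\cL.
\end{cases}
\end{equation}

\begin{lemma}[Survival]\label{lem:survive}
Fix $\zeta\in(0,1)$ and $\kappa>0$. For all sufficiently small $\epsilon$, the recursion \eqref{eq:rec} keeps $a_k<1$ and $b_k>0$ in both of the following cases.
\begin{enumerate}[label=(\roman*)]
\item Profile 1 is used, the order is $K$ repetitions of (LMO, subgradient), and $K\epsilon^2\le\zeta v(0)$.
\item Profile 2 is used, and the order is any one with $(|\cS|+\kappa^2|\cL|)\epsilon^2\le\zeta v(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_k=v(a_k)b_k$ and $\eta=(1-\zeta)v(0)/2$. We prove by induction that $a_k<1$ and $V_k\ge\eta$, which also gives $b_k>0$. This holds for $k=0$.

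Suppose it holds up to $k-1$. Then $\eta/v(0)\le b_{k-1}\le1$. Hence $v(a_{k-1})\ge\eta$, and so $1-a_{k-1}\ge\eta/\max|v'|$. Since $a_k-a_{k-1}\le\epsilon^2v(0)/\eta$, we get $a_k<1$ for small $\epsilon$.

Assign step $k$ the \emph{charge} $\omega(a_{k-1})$ if $k\in\cL$, and $-v'(a_{k-1})(1-u_{k-1})^2$ if $k\in\cS$. An LMO step lowers $V$ by exactly $\epsilon^2$ times its charge. By the mean value theorem, a subgradient step lowers $V$ by at most $\epsilon^2(\text{charge}+\iota)$, where
\[
\iota\coloneqq\max\left\{|v'(a)-v'(a')|:|a-a'|\le\epsilon^2v(0)/\eta\right\}\to0\quad\text{as }\epsilon\to0.
\]
In case (i) an LMO step leaves $a$ unchanged, so the two charges in a repetition add up to $u+(1-u)=1$. In case (ii) the charges are $\kappa^2$ and $1$. In both cases the charges up to step $k$ total at most $\zeta v(0)/\epsilon^2$, and $n\epsilon^2$ is bounded independently of the order. Therefore $V_k\ge(1-\zeta)v(0)-n\epsilon^2\iota\ge\eta$ for small $\epsilon$.
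\end{proof}

\subsection{The Hard Problem}

Assume $a_k<1$ and $b_k>0$ for all $k$. Take an orthonormal family $\phi_1,\psi_1,\dots,\phi_n,\psi_n,\phi_{n+1}$, called the \emph{frame}. Start from $x_0=\hat x_0=\hat g_0=0$. For $k\in\cL$ define
\[
x_k=\hat x_{k-1}+\sigma(a_{k-1})\phi_k,\qquad
\hat x_k=\hat x_{k-1},\qquad
\hat g_k=\hat g_{k-1}+\sqrt{b_{k-1}-b_k}\,\phi_k.
\]
For $k\in\cS$ let $t_k=\sqrt{\epsilon(u_k-u_{k-1})}$ and define
\[
s_k=\hat g_{k-1}+\sqrt{b_{k-1}}\,\phi_k,\qquad
\hat x_k=\hat x_{k-1}-\sqrt{a_k-a_{k-1}}\,\phi_k-t_k\psi_k,\qquad
\hat g_k=\hat g_{k-1}+t_k\psi_k.
\]
The two hidden vectors are
\[
x_{n+1}=\hat x_n-\sqrt\epsilon\,\phi_{n+1},\qquad s_{n+1}=\hat g_n+\sqrt\epsilon\,\phi_{n+1}.
\]
Call the $x_i$ with $i\in\cL\cup\{0,n+1\}$ \emph{vertices}, and the $s_j$ with $j\in\cS\cup\{n+1\}$ \emph{slopes}. Let $F_k$ be the span of the frame vectors of index at least $k$.

\begin{lemma}[Geometry]\label{lem:geom}
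The vertices and slopes have these properties.
\begin{enumerate}[label=(\alph*)]
\item Every slope has squared norm at most $1+2\epsilon$. Any two vertices are at squared distance at most $1+2\epsilon$.
\item $\inner{s_{n+1}}{x_i}=0$ for every vertex with $i\le n$.
\item $-2\epsilon\le\inner{s_j}{x_{n+1}}\le-\epsilon$ for every slope.
\item The difference of two vertices of index at least $k\ge1$ lies in $F_k$. The same holds for slopes.
\end{enumerate}
\end{lemma}

\begin{proof}
By orthogonality and $u_0=0$,
\[
\norm{\hat x_k}^2=a_k+\epsilon u_k,\qquad\norm{\hat g_k}^2=1-b_k+\epsilon u_k,\qquad\inner{\hat x_k}{\hat g_k}=-\epsilon u_k.
\]

(a) For $j\in\cS$ we have $\norm{s_j}^2=1+\epsilon u_{j-1}$. Also $\norm{s_{n+1}}^2=1-b_n+\epsilon u_n+\epsilon$. No $\hat x_k$ has a component along $\phi_i$ for $i\in\cL$. Since $\sigma(a_0)=0$, vertices with $0\le i<j\le n$ therefore satisfy
\[
\norm{x_j-x_i}^2=\sigma(a_i)^2+(a_j-a_i)+\sigma(a_j)^2+\epsilon(u_j-u_i)\le a_i+(a_j-a_i)+(1-a_j)+\epsilon.
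\]
Similarly, $\norm{x_{n+1}-x_i}^2\le a_i+(a_n-a_i)+2\epsilon\le1+2\epsilon$.

(b) The claim is clear for $x_0=0$. For $i\in\cL$, \eqref{eq:rec} and \eqref{eq:profile} give $\sigma(a_{i-1})\sqrt{b_{i-1}-b_i}=\epsilon u_{i-1}$. Hence
\[
\inner{s_{n+1}}{x_i}=\inner{\hat g_{i-1}}{\hat x_{i-1}}+\sigma(a_{i-1})\sqrt{b_{i-1}-b_i}=0.
\]

(c) For $j\in\cS$,
\[
\inner{s_j}{x_{n+1}}=-\epsilon u_{j-1}-\sqrt{b_{j-1}(a_j-a_{j-1})}=-\epsilon u_{j-1}-\epsilon(1-u_{j-1})=-\epsilon.
\]
For the last slope, $\inner{s_{n+1}}{x_{n+1}}=-\epsilon u_n-\epsilon$.

(d) These vertices lie in $\hat x_{k-1}+F_k$, and these slopes lie in $\hat g_{k-1}+F_k$.
\end{proof}

\subsection{Lower Bound Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In part (i), add dummy calls so that the order is exactly $K=T+1$ repetitions of (LMO, subgradient), and use Profile 1. The method then has a fixed order. In part (ii), use Profile 2.

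Fix $\zeta\in(0,1)$ and set $\epsilon=\sqrt{\zeta v(0)/K}$. For large $K$, Lemma~\ref{lem:survive} applies to every order the method can produce. By translating and rescaling, we may assume $x_0=0$ and $L=D=1+2\epsilon$. It suffices to prove that the worst-case error is at least $(1-o(1))\epsilon$, because $\zeta$ can be taken arbitrarily close to $1$.

\medskip\noindent\textbf{Deterministic methods.} The problem will be
\[
\X=\conv\{x_i\},\qquad f(y)=\max_j\inner{s_j}{y},
\]
with $i$ ranging over all vertices and $j$ over all slopes. Each oracle returns the optimal vertex or slope of least index. By Lemma~\ref{lem:geom}(a), this problem respects the bounds $L$ and $D$.

We build it during the run. When the method makes its $k$th query, we record the type of the call. We choose $\phi_k,\psi_k$ orthogonal to the earlier frame vectors and to the first $k$ queries, and we construct $x_k$ or $s_k$. We answer using only the vertices or slopes of index at most $k$. When the method stops, after $n$ calls, we choose $\phi_{n+1}$ orthogonal to the frame, to all queries, and to the output $\bar x$. Dimension $3\bar n+2$ suffices, where $\bar n$ is the largest number of calls the budget allows.

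In the finished problem the $k$th query is orthogonal to $F_k$. By Lemma~\ref{lem:geom}(d), every candidate of index greater than $k$ ties with candidate $k$. So all our answers, including the function values, are the true ones, and the method repeats the same run on the finished problem.

Its output lies in $\X$ and is orthogonal to $\phi_{n+1}$. The only vertex with a component along $\phi_{n+1}$ is $x_{n+1}$, so $\bar x$ is a convex combination of the other vertices. Parts (b) and (c) of Lemma~\ref{lem:geom} give
\[
f(\bar x)\ge\inner{s_{n+1}}{\bar x}=0,\qquad f^*\le f(x_{n+1})\le-\epsilon.
\]

\medskip\noindent\textbf{Randomized methods with a fixed order.} The scalars $a_k,b_k$ are now determined before the run. Draw the frame uniformly at random in $\Real^d$, independently of the method's randomness. Set $\nu=\epsilon^2/(n+1)$ and $\nu_i=(n+1-i)\nu\le\epsilon^2$. Let
\[
\X=\conv\bigcup_i\{x:\norm{x-x_i}\le\nu_i\},\qquad f(y)=\max_j\left\{\inner{s_j}{y}+\nu_j\norm y\right\}.
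\]
The diameter and the Lipschitz constant are at most $\sqrt{1+2\epsilon}+2\epsilon^2\le1+2\epsilon$. At a query $q$, the LMO takes the least $i$ minimizing $\inner{q}{x_i}-\nu_i\norm q$ and returns $x_i-\nu_iq/\norm q$. The subgradient oracle takes the least maximizing $j$ and returns $f(q)$ and $s_j+\nu_jq/\norm q$. Both oracles are exact.

Consider the \emph{truncated run}, in which call $k$ is answered by the same rules using only indices at most $k$. Let $q_1,\dots,q_n$ be its queries and $q_{n+1}$ its output. Each $q_k$ is a function of the method's randomness and of the frame vectors of index less than $k$. Given these, each remaining frame vector is uniform on the unit sphere of a subspace of dimension at least $d-2n$. If $\Pi_k$ is the orthogonal projection onto $F_k$, the conditional expectation of $\norm{\Pi_kq_k}^2$ is therefore at most $\norm{q_k}^2(2n+1)/(d-2n)$. By Markov's inequality and a union bound, the event
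\begin{equation}\label{eq:good}
\norm{\Pi_kq_k}\le\tfrac\nu3\norm{q_k}\qquad\text{for all }k=1,\dots,n+1
\end{equation}
fails with probability at most $9(n+1)(2n+1)/(\nu^2(d-2n))$. Choose $d$ so that this is at most $\epsilon$.

Suppose \eqref{eq:good} holds. At call $k$, a candidate of index $i>k$ differs from candidate $k$ by a vector in $F_k$ of norm at most $2\sqrt{1+2\epsilon}\le3$. Their inner products with $q_k$ thus differ by at most $\nu\norm{q_k}$. Since $\nu_k-\nu_i\ge\nu$, candidate $k$ is at least as good as candidate $i$. By induction, the true run equals the truncated run, and $\bar x=q_{n+1}$.

Write $\bar x\in\X$ as $\sum_i\vartheta_ix_i+\xi$, with convex weights $\vartheta_i$ and $\norm\xi\le\epsilon^2$. Since $\norm{\bar x}\le2$, \eqref{eq:good} gives $|\inner{\bar x}{\phi_{n+1}}|\le\epsilon^2$. Hence $\vartheta_{n+1}\sqrt\epsilon\le2\epsilon^2$. Lemma~\ref{lem:geom} now yields
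\begin{equation}\label{eq:final}
f(\bar x)\ge\inner{s_{n+1}}{\bar x}\ge-2\epsilon\vartheta_{n+1}-2\epsilon^2\ge-6\epsilon^2,\qquad f^*\le f(x_{n+1})\le-\epsilon+2\epsilon^2.
\end{equation}
The bound on $f^*$ holds for every frame. The gap is never negative, so for small $\epsilon$ its expectation over the frame and the method is at least $(1-\epsilon)(\epsilon-8\epsilon^2)$. Some fixed frame gives at least this value.
\end{proof}

\section{Conclusions and Open Problems}

With subgradients available everywhere, the constant $2$ of \cite{AN24} can be lowered to $\ee^{1/4}$, and alternating methods cannot lower it further. For deterministic or fixed-order methods, the function $C(\kappa)$ describes the full asymptotic trade-off between the two oracles. Unbiased subgradient noise within the second-moment bound does not change these constants.

Three questions remain. Our hard problem depends on the order of the calls, so it is open whether a randomly chosen order can beat $C(\kappa)$. Our algorithm is tuned to its budget, and the best constant without that knowledge is unknown. Finally, \cite{AN24} can confine its subgradient queries to any closed convex superset $\mathcal Y$ of $\X$ that has a projection oracle. We do not know whether $\ee^{1/4}$ is attainable for every such $\mathcal Y$.

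\appendix
\section{Remaining Proofs}\label{apx}

\begin{proof}[Proof of Theorem~\ref{thm:priced}]
On $[1/2,1)$ we have $\alpha=1+\kappa$ and $\beta=\beta_\eta=\kappa+\kappa^2$. The functions $\alpha$ and $\beta_\eta$ extend to positive continuous functions on $[0,1]$, and $\beta$ is integrable. From \eqref{eq:ab}, $H(0)=1$, $H(1)=0$, and
\begin{equation}\label{eq:ids}
\frac1\alpha+\frac{\kappa^2}{\beta}=1,\qquad H'=\begin{cases}-\alpha+\beta&\text{on }(0,1/2),\\-\alpha-\beta&\text{on }(1/2,1).\end{cases}
\end{equation}
The substitution $\tau=\sin^2t$ gives
\begin{equation}\label{eq:int}
\int_0^{1/2}\frac{\beta}{H}\,d\tau=\int_0^{\pi/4}\frac{2\kappa\cos t\,dt}{\cos t+\kappa\sin t}
=\frac{2\kappa}{1+\kappa^2}\Big[t+\kappa\ln(\cos t+\kappa\sin t)\Big]_0^{\pi/4}=\ln C(\kappa).
\end{equation}
Let $\varsigma=1$ on $[0,1/2]$ and $\varsigma=-1$ on $(1/2,1]$. By \eqref{eq:ids},
\[
H_\eta(\tau)\coloneqq\eta+\int_\tau^1(\alpha-\varsigma\beta_\eta)=\eta+H(\tau)+\int_\tau^1(\beta-\beta_\eta)\ge\eta+H(\tau).
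\]

Fix $\eta$ and let $K\to\infty$. The following estimates are uniform in $k$. Both families of intervals partition $[0,1]$, so $W=1$. By uniform continuity, $Kp_k=\alpha(\tau_k)+o(1)$ for $k\in\cS$ and $Kp_k=\beta_\eta(\tau_k)+o(1)$ for $k\in\cL$. After step $k$, the accumulated weight of each type is within $\mathcal O(1/K)$ of $\tau_k$, where $\tau_0=0$. Hence $c_k=\mathcal O(1/K)$. The sums of the terms $Kp_l^2=(Kp_l)\,p_l$ that define $KP_k$ are Riemann sums, and therefore
\[
KP_k=(1+\eta)H_\eta(\tau_k)+o(1).
\]
For large $K$ it follows that $P_k>0$ and $c_k^2/P_k=\mathcal O(1/K)$. The first term of \eqref{eq:adm} equals $1/(1+\eta)$, so the schedule is admissible for large $K$.

Next, $\Gamma^2\le P_0\exp\big(\sum_{k\in\cG}(1+\eta)p_k^2/P_{k-1}\big)$. The sum in the exponent converges to $\int_0^{1/2}\beta_\eta/H_\eta$, which is at most $\ln C(\kappa)$ by \eqref{eq:int}. Thus
\[
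\limsup_{K\to\infty}K\Gamma^2\le(1+\eta)H_\eta(0)\,C(\kappa).
\]
As $\eta\to0$ we have $H_\eta(0)\to1$ and $\int_0^11/\beta_\eta\to\int_0^11/\beta$. For small $\eta$ and large $K$ this proves the bounds on $\Gamma$, $|\cS|$ and $|\cL|$. The bound on $|\cS|+\kappa^2|\cL|$ follows from \eqref{eq:ids}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Let $\varrho=\lim T/N$, and let $\mathcal E$ be the infimum of the worst-case errors divided by $LD$. It suffices to show that $N\mathcal E^2\to\sup_\kappa C(\kappa)/(1+\kappa^2\varrho)$, because replacing $\varrho$ by $T/N$ changes this supremum by a factor $1+o(1)$. For each $\kappa$, Theorem~\ref{thm:lower}(ii) with $K=N+\kappa^2T$ gives $\liminf N\mathcal E^2\ge C(\kappa)/(1+\kappa^2\varrho)$.

For the other direction, put $I_\alpha=\int_0^11/\alpha$ and $I_\beta=\int_0^11/\beta$. The ratio $I_\beta/I_\alpha$ is continuous in $\kappa$. It is at most $1/\kappa$ because $\sigma(\tau)\le\sqrt{1-\tau}$. It tends to infinity as $\kappa\to0$ because $I_\alpha\le1$ and $\kappa I_\beta\ge(1+\kappa)^{-1}\int_0^1\sigma$. So some $\kappa$ has $I_\beta/I_\alpha=\varrho$. Since $I_\alpha+\kappa^2I_\beta=1$,
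\[
N=(1+o(1))(N+\kappa^2T)I_\alpha,\qquad T=(1+o(1))(N+\kappa^2T)I_\beta.
\]
For $\zeta>1$, apply Theorem~\ref{thm:priced} with $K=(N+\kappa^2T)/\zeta^2$. For large $N$ the schedule respects both budgets. Theorem~\ref{thm:upper} gives $\limsup N\mathcal E^2\le\zeta^3C(\kappa)/(1+\kappa^2\varrho)$. Let $\zeta\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fc}]
The function $F=f+M\norm{[h]_+}_2$ is convex, and $\min_\X F\le f_h^*$. At a query $y$, let $\ell=[h(y)]_+/\norm{[h(y)]_+}_2$. Then $\ell\ge0$, and $\norm{[h(x)]_+}_2\ge\ell^\top h(x)$ for all $x$, with equality at $x=y$. So $s+M\sum_i\ell_ig_i$ is an unbiased subgradient of $F$ at $y$. The Cauchy--Schwarz inequality gives $\norm{\sum_i\ell_ig_i}\le G$, so its second moment is at most $(L+MG)^2$. Theorem~\ref{thm:upper} proves the upper bound.

For the lower bound, rescale so that $D=1+2\epsilon$, and take the random problem from the proof of Theorem~\ref{thm:lower}(i). Call its objective $f_0$, and set
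\[
f=\frac{L\,f_0}{1+2\epsilon},\qquad h_1=\frac{G\,(f_0+\epsilon-2\epsilon^2)}{1+2\epsilon},\qquad h_2=\dots=h_m=0.
\]
One call for $f_0$ simulates one call for $(f,h)$, so \eqref{eq:final} applies to $f_0$. By its second inequality, every minimizer of $f$ over $\X$ satisfies the constraints. Thus $f_h^*=\min_\X f$, and the quantity in the corollary is nonnegative on $\X$. With probability at least $1-\epsilon$, \eqref{eq:final} shows that it is at least $(L+MG)(\epsilon-8\epsilon^2)/(1+2\epsilon)$. Take expectations, fix a frame, and let $\zeta\to1$ as before.
\end{proof}

\end{document}
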